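\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\IRD}{\mathtt{IRD}}
\newcommand{\EIRD}{\mathtt{EIRD}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Regret Rates for Diversified Recommendations\\ to Agents with Rough Adaptive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Recommender repeatedly shows $k$ of $n$ items to an Agent whose choice probabilities are an unknown function of their past choices. Rewards are adversarial, feedback is bandit, and the distribution of chosen items must have high entropy. Agarwal and Brown obtained $\tilde O(T^{3/4})$ regret for locally learnable preference models, against the diversified item distributions that are realizable at every history, while meeting the entropy constraint approximately.

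We determine the minimax dependence on $T$ for every H\"older class of preference models, with no learnability assumption and no logarithmic gap. For exponent $\alpha\in(0,1]$ and adaptively chosen rewards, it is $\Theta(\sqrt T)$ if $\alpha>1/2$, $\Theta(\sqrt T\log T)$ if $\alpha=1/2$, and $\Theta(T^{1-\alpha})$ if $\alpha<1/2$. In particular, the optimal rate for fixed preferences persists for models much rougher than Lipschitz. Our algorithm applies to any modulus of continuity, and its regret is polynomial in $n$ and $k$. Except with exponentially small probability, it meets the entropy constraint exactly in every round after an initial window. This also lets it compete with a larger benchmark.
\end{abstract}

\section{Introduction}

Imagine that you run a video service, and that a small change in what a viewer has watched can cause a disproportionate change in what they want next. You would like to earn high revenue while keeping their consumption varied. A natural plan is to measure the viewer's tastes and then optimize against your measurements. But your recommendations keep changing the viewer's history, and if tastes are sensitive enough, each measurement is out of date before it becomes accurate. How much sensitivity can you tolerate before it costs you anything?

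We study this question in the model of Agarwal and Brown \cite{AB22}. In each round the Recommender shows a menu, and the Agent picks from it according to a \emph{preference model} $M$ evaluated at the histogram of earlier picks. The histogram should lie in the set $H_c$ of distributions with entropy at least $c$. The benchmark is the best point of $H_c\cap\EIRD(M)$, where $\EIRD(M)$ consists of the item distributions that a random menu can induce at every history. The main theorem of \cite{AB22} gives $\tilde O(T^{3/4})$ regret, and a final histogram within $O(T^{-1/4})$ of $H_c$ with probability $1-O(T^{-1/4})$. It assumes that $M$ lies in a known locally learnable class and has scores at least $k^2/n$, and its proof uses that $M$ is Lipschitz.

\subsection{Our Results}

Suppose only that scores lie in $[\lambda,1]$ and that $M$ has a known modulus of continuity $\omega$. We obtain expected regret
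\[
O\Big(n\,(k/\lambda)^{3/2}\sqrt T\,\Big(1+\frac1\lambda\sum_{1\le d\le\log_2T}2^{d/2}\omega(2^{1-d})\Big)\Big).
\]
This is $o(T)$ whenever $\omega(0^+)=0$. For H\"older models we prove matching lower bounds:
\begin{center}
\begin{tabular}{lll}
Preference models & Regret & Source\\ \hline
Locally learnable and Lipschitz & $\tilde O(T^{3/4})$ & \cite{AB22}\\
Lipschitz (no diversity constraint) & $\tilde O(T^{3/4})$ & \cite{AB24}\\
$\alpha$-H\"older, $1/2<\alpha\le1$ & $\Theta(\sqrt T)$ & this paper\\
$\alpha$-H\"older, $\alpha=1/2$ & $\Theta(\sqrt T\log T)$ & this paper\\
$\alpha$-H\"older, $0<\alpha<1/2$ & $\Theta(T^{1-\alpha})$ & this paper
\end{tabular}
\end{center}
The threshold $1/2$ does not depend on $n$, although $M$ is a function of $n-1$ variables. The upper bounds hold for both oblivious and adaptive rewards, as does the $\Omega(\sqrt T)$ lower bound. The matching lower bounds for $\alpha\le1/2$ use adaptive rewards. For oblivious rewards in that range we prove a weaker bound.

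Our algorithm does not estimate $M$. It rests on an exact identity that expresses the reward of any item distribution through observations from one menu and from menus that differ from it by one swap. The coefficients of the identity are unknown, but they are as regular in time as the scores are. We only need to predict them with low regret under \emph{linear} gains, which is possible even when accurate estimation is not.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We give a regret bound for every modulus of continuity, by reducing menu selection to $3n^2$ scalar prediction problems and one experts problem (Theorem~\ref{thm:main}).
\item We prove matching lower bounds for every H\"older exponent, including the logarithm at $\alpha=1/2$ (Theorem~\ref{thm:lower}).
\item For $c<\log n$ and $\lambda\ge2k/n$, we keep the histogram inside $H_c$ at all times after an initial window, with probability $1-O(e^{-\sqrt T})$. The comparator then needs to be realizable only at \emph{diversified} histories.
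\end{enumerate}

\subsection{Related Work}

The closest works are \cite{AB22} and its sequel \cite{AB24}. The sequel treats Lipschitz models and discounted memory, and characterizes realizability by linear inequalities that we use. Brown, Papadimitriou and Roughgarden \cite{BPR} obtain $O(\sqrt{T/\theta})$ regret against $\EIRD$ for memory update rate $\theta$, with a known model and fully observed losses. Multinomial logit bandits with drifting scores are studied in \cite{FGG}. With adversarial scores, regret against the best menu can be exponential in $k$ \cite{HWC,CP}.

Our three regimes are those of one-dimensional online regression with convex losses and full information \cite{RS,LGW}. Our scalar predictor is a simple variant of the chaining and wavelet methods of \cite{GG,LGW,ZCP}, and we claim no novelty for it; chaining with partial feedback is studied in \cite{CGGG}. What is new here is that these rates are attained with bandit feedback over menus, and that they are necessary even though the Recommender influences where $M$ is evaluated.

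We borrow several other tools. Playing a stationary distribution comes from swap regret \cite{BM}, and approximating it by averaged iterates from \cite{ZAFS}. Our exploration bonus follows Exp3.P \cite{ACFS}. The diversity mechanism combines Blackwell's projection rule \cite{Bl}, geometrically growing multipliers in the spirit of \cite{SV}, and the \texttt{UniformPad} routine of \cite{AB22}.

\subsection{Organization}
Section~\ref{sec:model} gives the model and the lower bounds. Section~\ref{sec:scalar} describes the scalar predictor, and Section~\ref{sec:main} the main algorithm. All proofs are in the appendix.

\section{Model and Preliminaries}\label{sec:model}

Fix $2\le k<n$. We write $\Delta(n)$ for the simplex, $u$ for the uniform distribution, $\e_i$ for the unit vectors, and $y(K)=\sum_{i\in K}y_i$. The letter $C$ denotes absolute constants that may change between occurrences.

\begin{definition}[Preference Models and Diversity]
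A \emph{$\lambda$-dispersed preference model} is a map $M:\Delta(n)\to[\lambda,1]^n$, where $\lambda>0$. For $c\le\log n$, the \emph{diversity constraint} is $H_c=\{v\in\Delta(n):-\sum_iv_i\log v_i\ge c\}$.
\end{definition}

\subsection{Menus and Rewards}

The \emph{memory} after $t$ rounds is $v_t=\frac1t\sum_{\tau\le t}\e_{i_\tau}$, where $i_\tau$ is the item chosen in round $\tau$. The scores in round $t$ are $s_t=M(v_{t-1})$, with $s_1=(1,\dots,1)$. For a score vector $s$ and a menu $K$, let $p_{K,s}(i)=\one\{i\in K\}s_i/s(K)$. Round $t\le T$ proceeds as follows.
\begin{itemize}
\item The adversary fixes a hidden reward vector $r_t\in[0,1]^n$.
\item The Recommender draws a menu $K_t$ of exactly $k$ items.
\item The Agent picks $i_t\sim p_{K_t,s_t}$. The Recommender sees $i_t$ and earns $r_t(i_t)$.
\end{itemize}
Rewards are \emph{adaptive} if $r_t$ may depend on $M$ and on earlier rounds, and \emph{oblivious} if they are fixed in advance. The regret against $\mathcal X\subseteq\Delta(n)$ is the random variable
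\[
\Reg(\mathcal X)=\max_{x\in\mathcal X}\sum_{t=1}^T\big(\ip{r_t}{x}-r_t(i_t)\big).
\]

\subsection{Realizability Conditions}

\begin{definition}[Realizable Distributions]
Let $\IRD(s)$ be the convex hull of $\{p_{K,s}:|K|=k\}$, and let
\[
\EIRD(M)=\bigcap_{v\in\Delta(n)}\IRD(M(v)),\qquad \EIRD_c(M)=\bigcap_{v\in H_c}\IRD(M(v)).
\]
\end{definition}
The set $\EIRD_c(M)$ contains $\EIRD(M)$, and ignores the Agent's behavior at concentrated histories. If $\lambda\ge k/n$, then $u\in\EIRD(M)$; this follows from \cite[Lemma 1]{AB24}.

\subsection{Regularity of Preference Models}

\begin{definition}[Modulus of Continuity]
Let $\omega$ be nondecreasing on $[0,1]$ and positive on $(0,1]$. A model $M$ has \emph{modulus} $\omega$ if $\|M(v)-M(v')\|_\infty\le\omega(d_{TV}(v,v'))$ for all $v,v'$. It is \emph{$(\alpha,L)$-H\"older} if this holds with $\omega(y)=Ly^\alpha$. We put
\[
h=\frac k\lambda,\qquad \Gamma_S=1+\frac1\lambda\sum_{1\le d\le\log_2S}2^{d/2}\omega(2^{1-d}).
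\]
\end{definition}

For H\"older models, $\Gamma_T$ has order $1$, $\log T$ or $T^{1/2-\alpha}$ according as $\alpha$ is above, at or below $1/2$. Regret of order $\Gamma_T\sqrt T$ cannot be avoided, even by a Recommender who ignores the diversity constraint.

\begin{theorem}[Regret Lower Bounds]\label{thm:lower}
Fix $n$, $k$, $\lambda\in(0,1)$, $c<\log n$, $L>0$ and $\alpha\in(0,1]$. For all large $T$ and every algorithm, each of the following bounds on $\E\,\Reg(H_c\cap\EIRD(M))$ holds for some $\lambda$-dispersed $(\alpha,L)$-H\"older model and some rewards of the stated kind:
\begin{enumerate}
\item[(a)] $\Omega(\sqrt T)$, with oblivious rewards;
\item[(b)] $\Omega(\sqrt T\log T)$ if $\alpha=1/2$, and $\Omega(T^{1-\alpha})$ if $\alpha<1/2$, with adaptive rewards;
\item[(c)] $\Omega(T^{1-2\alpha}/\log T)$ if $\alpha<1/2$, with oblivious rewards.
\end{enumerate}
\end{theorem}

The difficulty in (b) is that the Recommender could hold the memory nearly still, and so avoid most of the roughness of $M$. Our adversary imposes a quadratic penalty that forces the memory to travel. Along the way, it issues rewards that are negatively correlated with the fine structure of $M$.

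\section{Online Linear Prediction for Rough Comparators}\label{sec:scalar}

An \emph{epoch} is a set of rounds $(S,2S]$, where $S=1,2,4,\dots$. For $t,t'$ in one epoch we have $d_{TV}(v_{t-1},v_{t'-1})\le|t-t'|/S$. Hence, whatever the players do,
\begin{equation}\label{eq:slow}
\|s_t-s_{t'}\|_\infty\le\omega(|t-t'|/S).
\end{equation}
The next routine competes with every scalar sequence of this regularity. For $0\le d\le\log_2S$, split the epoch into $2^d$ equal consecutive \emph{blocks of depth $d$}. Let $\epsilon_0=1$ and $\epsilon_d=\omega(2^{1-d})/\lambda$ for $d\ge1$. A block $I$ of depth $d$ has weight $w_I=2^{d/2}\epsilon_d/\Gamma_S$, so that $\sum_{I\ni t}w_I=1$ for each $t$.

\begin{algo}[\texttt{Predict}]\label{alg:predict}
The inputs are a closed interval $\mathcal I\subseteq[-A,A]$ and a rate $\gamma>0$. Keep a number $\Theta_I$ for each block, initially $0$, and write $\Theta(t)=\sum_{I\ni t}\Theta_I$. To \emph{shift by $y$} in round $t$ is to add $w_Iy$ to $\Theta_I$ for all $I\ni t$. In round $t$:
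\begin{enumerate}
\item Output the point $\theta_t$ of $\mathcal I$ nearest to $\Theta(t)$, and shift by $\theta_t-\Theta(t)$.
\item Receive a gain $g_t\in\mathbb R$, and shift by $\gamma Ag_t$.
\end{enumerate}
\end{algo}

\begin{lemma}[Regret Bound for Algorithm \ref{alg:predict}]\label{lem:scalar}
Run \texttt{Predict} on any interval of rounds within the epoch. For all gains, and all $\theta^*_t\in\mathcal I$ with $|\theta^*_t-\theta^*_{t'}|\le4A\,\omega(|t-t'|/S)/\lambda$,
\[
\sum_tg_t(\theta^*_t-\theta_t)\le\frac{8A\Gamma_S^2}{\gamma}+\frac{\gamma A}2\sum_tg_t^2 .
\]
\end{lemma}

The bound is deterministic, so the comparator may depend on the whole interaction.

\section{Recommendations for Agents with Rough Preferences}\label{sec:main}

The main algorithm calls a routine \texttt{SwapWalk}, defined in Section~\ref{sec:sub}, which minimizes regret without regard to diversity. We feed it rewards that penalize over-consumed items. If the histogram still strays too far, we restart with twice the penalty. The reward gained by straying pays for the restart. Set
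\[
R=C_1\,n\,h^{3/2}\,\Gamma_T\sqrt T,\qquad W=20R,\qquad \cH=\{yx:y\ge0,\ x\in H_c\},
\]
where $C_1\ge1$ is a large absolute constant. The set $\cH$ is a closed convex cone. If $c<\log n$, it contains a Euclidean ball around $u$ of some radius $\varrho=\varrho(n,c)\in(0,1]$.

\begin{theorem}[Regret Bound for Algorithm \ref{alg:main}]\label{thm:main}
Let $M$ be $\lambda$-dispersed with modulus $\omega$, and let the rewards be adaptive.
\begin{enumerate}
\item[(a)] Suppose $H_c\cap\EIRD(M)\neq\emptyset$, and take $P=0$. Then $\E\,\Reg(H_c\cap\EIRD(M))\le5R$. For each $\delta\le1/2$, with probability at least $1-\delta$, every $t\le T$ satisfies
\[
d_{TV}(v_t,H_c)\le C\sqrt n\,R\log(T/\delta)/t .
\]
\item[(b)] Suppose $c<\log n$ and $\lambda\ge2k/n$, and take $P=\lceil4W/\varrho\rceil$. Then
\[
\E\,\Reg(H_c\cap\EIRD_c(M))\le CR/\varrho,
\]
and with probability at least $1-Ce^{-\sqrt T}$ we have $v_t\in H_c$ for all $P\le t\le T$.
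\end{enumerate}
\end{theorem}

The condition $\lambda\ge2k/n$ is implied by the condition $\lambda\ge k^2/n$ of \cite{AB22}. Theorems~\ref{thm:lower} and~\ref{thm:main} give the following.

\begin{corollary}[Minimax Rates]
Fix $n$, $k$, $L>0$, $c<\log n$ and $2k/n\le\lambda<1$. Over $\lambda$-dispersed $(\alpha,L)$-H\"older models and adaptive rewards, the minimax expected regret against $H_c\cap\EIRD(M)$ is $\Theta(\sqrt T)$ for $1/2<\alpha\le1$, $\Theta(\sqrt T\log T)$ for $\alpha=1/2$, and $\Theta(T^{1-\alpha})$ for $0<\alpha<1/2$. The rates are the same if we require $v_T\in H_c$ with probability $1-O(e^{-\sqrt T})$.
\end{corollary}

\begin{algo}[Diversified Recommendations]\label{alg:main}
For $m=0,1,\dots$, run the following \emph{cycle}, stopping at round $T$.
\begin{enumerate}
\item Run \texttt{UniformPad} for $P$ rounds.
\item Begin \emph{phase $m$}. Set $\Lambda_m=2^m(1+P/R)$ and $N=0\in\mathbb R^n$, and start a fresh copy of \texttt{SwapWalk}.
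\item In each round of the phase, let $\sigma_t=(N-\Pi_{\cH}N)/W$, where $\Pi_\cH$ is Euclidean projection. Show the menu chosen by \texttt{SwapWalk}, add $\e_{i_t}$ to $N$, and report to \texttt{SwapWalk} the reward $\tilde r_t(i_t)$, where
\[
\tilde r_t(i)=\frac{r_t(i)+\Lambda_m(1-\sigma_t(i))}{3\Lambda_m}.
\]
\item The phase is \emph{completed}, and the cycle ends, as soon as $\|N-\Pi_\cH N\|_2\ge W$.
\end{enumerate}
\end{algo}

Since $\|\sigma_t\|_2<1$ and $\Lambda_m\ge1$, we have $\tilde r_t\in[0,1]^n$. A round takes one convex projection and $\mathrm{poly}(n,T)$ further operations. Menus are never enumerated.

\subsection{Structure of Realizable Rewards}

A \emph{parameter} is a tuple $\pi=(\xi,U,B,D)$, where $\xi\in\Delta(n)$ and $U,B,D$ are real $n\times n$ matrices. It is \emph{admissible} if all entries satisfy
\begin{equation}\label{eq:box}
U_{im}\in[0,\tfrac1\lambda],\qquad B_{lm}\in[-\tfrac1{k\lambda},\tfrac1{k\lambda}],\qquad D_{lm}\in[0,\tfrac1{k\lambda}].
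\end{equation}
Given a menu $K$ and $j\in K$, let $K^i=(K\setminus\{j\})\cup\{i\}$ for $i\notin K$, and put
\[
a_i=1+\sum_{m\in K\setminus\{j\}}U_{im},\qquad \beta=\sum_{l,m\in K}B_{lm},\qquad \nu_l=\sum_{m\in K}D_{lm}.
\]
For admissible $\pi$ we have $1\le a_i\le h$, $|\beta|\le h$, $\nu_l\ge0$ and $\nu(K)\le h$. Given also scores $s$, rewards $r$ and a baseline $b\in\{0,1\}$, write $V(K)=\ip r{p_{K,s}}$ and $G_l=p_{K,s}(l)(r(l)-b)$. Define
\begin{equation}\label{eq:F}
F(\pi)=b+\beta\,(V(K)-b)+\sum_{i\notin K}\xi_ia_i\,(V(K^i)-b)+\sum_{l\in K}\nu_l\,(G_j-G_l).
\end{equation}
Each of $V(K)$, $V(K^i)$ and $G_l$ has an unbiased estimate that requires no knowledge of $s$.

\begin{lemma}[Swap Identity]\label{lem:identity}
For $x\in\Delta(n)$ and $s\in[\lambda,1]^n$, let $y_i=x_i/s_i$ and $Y=\frac1k\sum_iy_i$. Define $\pi^*(x,s)=(x,U^*,B^*,D^*)$ by
\[
U^*_{im}=s_m/s_i,\qquad B^*_{lm}=\big(y_l-\tfrac{k-1}kY\big)s_m,\qquad D^*_{lm}=(Y-y_l)s_m .
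\]
\begin{enumerate}
\item[(a)] $F(\pi^*(x,s))=\ip rx$ for all $K,j,b,r$.
\item[(b)] If $x\in\IRD(s)$, then $\pi^*(x,s)$ is admissible. If also $x\in\IRD(s')$, then corresponding matrix entries of $\pi^*(x,s)$ and $\pi^*(x,s')$ differ by at most $4A\|s-s'\|_\infty/\lambda$. Here $A$ is the right endpoint of the entry's interval in \eqref{eq:box}.
\end{enumerate}
\end{lemma}

So the comparator's reward is the value of $F$ at an admissible parameter that moves as slowly as the scores. We show next that the Recommender can earn the value of $F$ at \emph{any} admissible parameter, even one that corresponds to no score vector.

\subsection{Subroutines}\label{sec:sub}

\paragraph{\texttt{DrawMenu}$(\pi,\eta)$,} for admissible $\pi$ and $0<\eta\le1/(4n)$:
\begin{itemize}
\item For a menu $K$, let $\mathcal J_K$ be the distribution on $K$ proportional to $\nu$ (uniform if $\nu(K)=0$).
\item Define a Markov chain $Q$ on menus as follows. From $K$, draw $j\sim\mathcal J_K$ and $i\sim\xi$. If $i\notin K$, move to $K^i$ with probability $a_i/h$. In all other cases stay at $K$.
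\item Run $Q$ from a fixed menu for a uniformly random number of steps in $\{0,\dots,T-1\}$, and call the result $K$.
\item Set $b=\one\{\beta-1+\E_{j\sim\mathcal J_K}\sum_{i\notin K}\xi_ia_i>0\}$, and then draw $j\sim\mathcal J_K$.
\item Show $K_t=K^i$ with probability $z_i=\xi_ia_i/(2h)+\eta$, for each $i\notin K$. Show $K_t=K$ with the remaining probability $z_0\ge1/4$.
\end{itemize}

\begin{lemma}\label{lem:walk}
For all scores $s$ and rewards $r\in[0,1]^n$, \texttt{DrawMenu} satisfies $\E[F(\pi)-V(K_t)]\le h/T+n\eta$.
\end{lemma}

\paragraph{\texttt{SwapWalk}.} This routine restarts in each epoch $(S,2S]$. With $C_0\ge4$ a large absolute constant, set
\[
\eta=\Gamma_S/\sqrt{hS},\qquad \mu=\eta/h,\qquad \kappa=C_0\eta h .
\]
In round $1$, and in epochs with $\eta>1/(C_0n)$, show arbitrary menus. Otherwise start from $\xi=u$, and give each matrix entry its own copy of \texttt{Predict} on the interval in \eqref{eq:box}. The rate is $\eta$ for entries of $U$, and $n\eta$ for entries of $B$ and $D$. In round $t$:
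\begin{itemize}
\item Form $\pi_t$ from $\xi$ and the current predictions, and call \texttt{DrawMenu}$(\pi_t,\eta)$.
\item Let $q_i=1/z_i$ for $i\notin K$. For $i\in K$, let $q_i=\hat V_i=0$. Compute, for $i\notin K$ and $l\in K$,
\[
\hat V_0=\frac{(r_t(i_t)-b)\one\{K_t=K\}}{z_0},\quad \hat V_i=q_i(r_t(i_t)-b)\one\{K_t=K^i\},\quad \hat G_l=\hat V_0\one\{i_t=l\}.
\]
\item For $m\in K\setminus\{j\}$, give $U_{im}$ the gain $\hat V_i$. For $l,m\in K$, give $B_{lm}$ the gain $\hat V_0$ and $D_{lm}$ the gain $\hat G_j-\hat G_l$. All other gains are $0$.
\item Multiply each $\xi_i$ by $\exp(\mu(a_i\hat V_i+\kappa q_i))$ and renormalize.
\end{itemize}

\begin{lemma}\label{lem:base}
Run \texttt{SwapWalk} between two stopping times, on adaptive rewards. There is a random $X\ge0$, with $\E e^{X/R}\le2$ conditionally on the history before the run, such that
\[
\sum_t\big(\ip{r_t}x-r_t(i_t)\big)\le X\qquad\text{for all }x\in\bigcap_t\IRD(s_t).
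\]
Both the sum and the intersection range over the rounds of the run.
\end{lemma}

\paragraph{\texttt{UniformPad} \cite{AB22}.} Show the $k$ items chosen least often since this call began.

\begin{lemma}\label{lem:pad}
If $\lambda\ge2k/n$, the vector $N$ of counts after any fixed number $\tau$ of rounds of a call satisfies $\Pr[\|N-\tau u\|_2>W]\le Cn^2e^{-W/(2n)}$, conditionally on the history before the call.
\end{lemma}

\section{Conclusion and Future Work}

For H\"older exponents above $1/2$, neither adaptive preferences nor exact diversification changes the $\sqrt T$ order of regret. At and below $1/2$, we have determined the cost of roughness under adaptive rewards. Under oblivious rewards, $O(\sqrt T)$ regret is attainable for $\alpha>1/2$ and unattainable for $\alpha<1/4$, and we do not know the exact threshold. The best dependence on $n$, $k$, $\lambda$ and $L$, and the cost of not knowing $\omega$, also remain open.

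\appendix

\section{Omitted Proofs for Section \ref{sec:model}}

In this section, asymptotic notation hides dependence on $n,k,\lambda,c,L,\alpha$. After averaging over its private randomness, an algorithm is a map from histories to menu distributions. We construct random instances; some realization then has at least the average regret.

Let $x^\pm\in\Delta(n)$ have first coordinate $1/n\pm\gamma$ and all other coordinates equal. Fix $\gamma\in(0,1/(2n)]$ so small that $x^\pm\in H_c$ and $1/n+\gamma<1/k$. Suppose items $2,\dots,n$ have equal scores, and item $1$ is chosen with probability $(1-f)/k$ when shown. If $|f|$ is small enough, both $x^\pm$ are realizable: include item $1$ with probability $kx^\pm_1/(1-f)\le1$, and fill the rest of the menu uniformly.

\subsection{Proof of Theorem \ref{thm:lower}(a)}

Let all scores be $1$. Let the $r_t(1)$ be independent fair bits, and let all other rewards be $1/2$. Every algorithm earns $T/2$ in expectation. The better of $x^\pm$ earns $T/2+\gamma\,\E|\sum_t(r_t(1)-1/2)|=T/2+\Omega(\sqrt T)$. \qed

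\subsection{Proof of Theorem \ref{thm:lower}(b)}

We may assume that $T$ is even, by making the last reward vector constant otherwise.

\paragraph{The model.} Choose an integer $J$ with $a=2^{-J}\in[8/T,16/T)$. Let $\mathcal D=\{J-1\}$ if $\alpha<1/2$, and $\mathcal D=\{\lceil3J/4\rceil,\dots,J-1\}$ if $\alpha=1/2$. Draw independent uniform signs $\chi_g$ for $0\le g<2^J$. For a dyadic interval $I\subseteq[0,1]$, let $\phi_I$ be the symmetric tent of height $1$ supported on $I$, and let $Q_I=\sum_g\chi_g\phi_I(ga)$. For a small constant $c_0>0$, define
\[
\Phi=c_0\sum_{d\in\mathcal D}2^{-\alpha d}\sum_{|I|=2^{-d}}\mathrm{sign}(Q_I)\,\phi_I,\qquad \varepsilon=c_0\sum_{d\in\mathcal D}2^{-\alpha d}.
\]
Then $|\Phi|\le\varepsilon=o(1)$, and
\[
|\Phi(y)-\Phi(y')|\le c_0\sum_{d\ge0}2^{-\alpha d}\min\{2,2^{d+1}|y-y'|\}=O(c_0|y-y'|^\alpha).
\]
Call $[ga,ga+a/2]$ \emph{plateau $g$}. Let $\psi:[0,1]\to[0,1]$ equal $ga$ on plateau $g$, with $\psi(1)=1$ and linear interpolation elsewhere. It is $2$-Lipschitz. Put $f=\Phi\circ\psi$ and $\bar s=(1+\lambda)/2$, and define
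\[
M(v)_1=\bar s\,\frac{(k-1)(1-f(v(1)))}{k-1+f(v(1))},\qquad M(v)_i=\bar s\quad(i\ge2).
\]
For small $c_0$ and large $T$, this model is $\lambda$-dispersed and $(\alpha,L)$-H\"older. When shown, item $1$ is chosen with probability $(1-f(v(1)))/k$. Hence $x^\pm\in H_c\cap\EIRD(M)$.

Fix a power of two $\ell\in(\gamma/32,\gamma/16]$. For a half-open dyadic interval $I_0$ of length $\ell$, and large $T$, let
\[
S(I_0)=\sum_{g:\,ga\in I_0}\chi_g\Phi(ga)=c_0\sum_{d\in\mathcal D}2^{-\alpha d}\sum_{I\subseteq I_0,\ |I|=2^{-d}}|Q_I| .
\]
For $|I|=2^{-d}$, Khintchine's inequality gives $\E|Q_I|\ge(\E Q_I^2/2)^{1/2}=\Omega(2^{(J-d)/2})$. Group the terms by intervals of length $2^{-\min\mathcal D}$. This writes $S(I_0)$ as a sum of $\ell2^{\min\mathcal D}\to\infty$ i.i.d.\ variables. By Minkowski's inequality, each has $L^2$ norm at most $\sqrt2$ times its mean. So the standard deviation of $S(I_0)$ is $o(\E S(I_0))$. There are only $1/\ell$ choices of $I_0$, and therefore
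\begin{equation}\label{eq:signal}
\E\min_{I_0}S(I_0)=\Omega\Big(\sqrt T\sum_{d\in\mathcal D}2^{(1/2-\alpha)d}\Big).
\end{equation}
This has the order claimed in the theorem.

\paragraph{The rewards.} All rewards are $1/2$ in the first $T/2$ rounds. Let $y_0=v_{T/2}(1)$. Choose $x\in\{x^+,x^-\}$ with $|x_1-y_0|\ge\gamma$. Choose a dyadic interval $I_0$ of length $\ell$ strictly between $y_0$ and $y_0+(x_1-y_0)/4$. Both choices are fixed functions of $y_0$.

For $t>T/2$, let $m_t$ be the probability that the algorithm shows item $1$, given the history. Put $\Delta_t=x_1-m_t/k$ and $f_t=f(v_{t-1}(1))$. Let $\zeta_t=\chi_g$ if $v_{t-1}(1)$ lies in a plateau $g$ inside $I_0$ whose sign has not yet been used, and let $\zeta_t=0$ otherwise. Set
\[
r_t(1)=\tfrac12+\tfrac14(\Delta_t+\zeta_t),\qquad r_t(i)=\tfrac12\quad(i\ge2).
\]
Given the signs and the history, four times the expected regret against $x$ in round $t$ equals
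\begin{equation}\label{eq:round}
(\Delta_t+\zeta_t)\big(\Delta_t+(x_1-\Delta_t)f_t\big)\ \ge\ \Delta_t^2+\Delta_t\zeta_t-2\varepsilon|\Delta_t|+x_1\zeta_tf_t .
\end{equation}
Sums over $t$ below range over $t>T/2$.

\paragraph{The signs are hard to predict.} Let the history include all past menus, choices and reward vectors, and let $\bar\zeta_t$ be the mean of $\zeta_t$ given the history before round $t$. Let $\mathbb P$ be the law of the full history. Let $\mathbb P_0$ be its law under the same algorithm and reward rule when the Agent chooses uniformly from each menu.

For fixed signs, the two choice distributions in a round have $\chi^2$-divergence at most $\varepsilon^2/(k-1)$. The chain rule and convexity give $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T\varepsilon^2$. Under $\mathbb P_0$, an unused sign is uniform given the history. Since $r_t$ reveals $\zeta_t$, the chain rule and Pinsker's inequality give $\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\frac12\E\sum_t\bar\zeta_t^2$. Thus $\E\sum_t\bar\zeta_t^2\le2T\varepsilon^2$.

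The history determines $\Delta_t$, so $\E\Delta_t\zeta_t=\E\Delta_t\bar\zeta_t\ge-\E[\Delta_t^2/4+\bar\zeta_t^2]$. Also $2\varepsilon|\Delta_t|\le\Delta_t^2/4+4\varepsilon^2$. Summing \eqref{eq:round} gives
\begin{equation}\label{eq:lb}
4\,\E\,\Reg\ \ge\ \E\Big[\tfrac12\sum_t\Delta_t^2+x_1\sum_t\zeta_tf_t\Big]-6T\varepsilon^2 .
\end{equation}

\paragraph{The memory must travel.} The sum $\sum_t\zeta_tf_t$ consists of the terms $\chi_g\Phi(ga)$ of $S(I_0)$ whose plateaus are visited. So it is always at least $S(I_0)-\varepsilon T$. If $\sum_t\Delta_t^2\ge\gamma^2T/64$, the bracket in \eqref{eq:lb} is therefore at least $x_1S(I_0)$ for large $T$.

Otherwise $\sum_t|\Delta_t|\le\gamma T/8$. Item $1$ is chosen in round $t$ with probability within $\varepsilon$ of $x_1-\Delta_t$. By Azuma's inequality, outside an event of probability $e^{-\Omega(T)}$,
\[
\Big|v_{T-1}(1)-\frac{y_0+x_1}2\Big|\le\frac\gamma8+\frac\gamma{16}+\varepsilon+\frac1T<\frac\gamma4 .
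\]
The point $(y_0+x_1)/2$ lies at least $\gamma/4$ beyond $I_0$, so the first coordinate of the memory has crossed $I_0$. Its steps have size at most $2/T<a/2$, so it has visited every plateau in $I_0$. The bracket is again at least $x_1S(I_0)$. As $x_1\ge1/(2n)$, we conclude that
\[
4\,\E\,\Reg\ge\frac1{2n}\E\min_{I_0}S(I_0)-6T\varepsilon^2-o(1).
\]
Finally, $T\varepsilon^2$ is $O(T^{1-2\alpha})$ if $\alpha<1/2$ and $O(T^{1/4})$ if $\alpha=1/2$. In both cases it is negligible next to \eqref{eq:signal}. \qed

\subsection{Proof of Theorem \ref{thm:lower}(c)}

Let $\varepsilon=LT^{-2\alpha}$. Call round $t$ \emph{special} if $t-1$ is a prime in $(T/2,T)$. There are $\Omega(T/\log T)$ special rounds. In each, draw $r_t$ independently and uniformly from $\{0,1\}^n$. All other rewards are $1/2$.

Let $\mathcal V$ be the set of $v\in\Delta(n)$ with $\tau v\in\mathbb Z^n$ for some $\tau\in\{1,\dots,T\}$. Distinct points of $\mathcal V$ are at distance at least $T^{-2}$. If $v\in\mathcal V$ is not a vertex and $(t-1)v\in\mathbb Z^n$ for a special $t$, set $M(v)_i=1-\varepsilon r_t(i)$. By primality, this $t$ is unique, and $v$ cannot be the memory in an earlier round. On the rest of $\mathcal V$, set all scores to $1$. Each coordinate is $(\alpha,L)$-H\"older on $\mathcal V$. Extend it by McShane's theorem and clip to $[1-\varepsilon,1]$. For large $T$ the model is $\lambda$-dispersed and $u\in\EIRD(M)$.

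In a special round, $r_t$ is independent of $K_t$ and $v_{t-1}$. The memory is a vertex with probability $e^{-\Omega(T)}$. If it is not, and $m$ items of $K_t$ have reward $1$, the expected reward is
\[
\frac{(1-\varepsilon)m}{k-\varepsilon m}\le\frac mk-\varepsilon\frac{m(k-m)}{k^2}.
\]
Averaging over $m\sim\mathrm{Bin}(k,1/2)$ gives at most $1/2-\varepsilon/8$, whereas $u$ earns $1/2$. Sum over the special rounds. \qed

\section{Omitted Proofs for Section \ref{sec:scalar}}

\subsection{Proof of Lemma \ref{lem:scalar}}

Extend $\theta^*$ to the whole epoch by keeping it constant before and after the run. This preserves the hypothesis. For the block of depth $0$, let $\Theta^*_I$ be the first value of $\theta^*$. For any other block, let $\Theta^*_I$ be the first value of $\theta^*$ on $I$ minus its first value on the parent of $I$. Then $\Theta^*(t)=\theta^*_t$, and $|\Theta^*_I|\le4A\epsilon_d$ at depth $d$. In the norm $\|\Theta\|^2=\sum_I\Theta_I^2/w_I$,
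\[
\|\Theta^*\|^2\le16A^2\sum_d2^d\epsilon_d^2\,\frac{\Gamma_S}{2^{d/2}\epsilon_d}=16A^2\Gamma_S^2 .
\]
A shift by $y$ in round $t$ adds $y$ to $\Theta(t)$, and changes $\|\Theta-\Theta^*\|^2$ by
\[
2y(\Theta(t)-\theta^*_t)+y^2=(\Theta(t)+y-\theta^*_t)^2-(\Theta(t)-\theta^*_t)^2 .
\]
For the first shift of the round this is nonpositive, since $\theta^*_t\in\mathcal I$. For the second it equals $2\gamma Ag_t(\theta_t-\theta^*_t)+\gamma^2A^2g_t^2$. The total change is at least $-\|\Theta^*\|^2$. Sum over $t$ and divide by $2\gamma A$. \qed

\section{Omitted Proofs for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:identity}}

(a) Let $g_l=s_l(r(l)-b)$ and $\bar y=\sum_{i\notin K}y_i=\sum_{l\in K}(Y-y_l)$. At $\pi^*$ we have $\beta=(Y-\bar y)s(K)$, $x_ia_i=y_is(K^i)$ and $\nu_l=(Y-y_l)s(K)$. Also $s(K')(V(K')-b)=g(K')$ for every menu $K'$, and $s(K)G_l=g_l$. So the last three terms of \eqref{eq:F} are
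\[
(Y-\bar y)g(K),\qquad \bar y\,(g(K)-g_j)+\sum_{i\notin K}y_ig_i,\qquad \bar yg_j-Yg(K)+\sum_{l\in K}y_lg_l .
\]
They add up to $\sum_iy_ig_i=\ip rx-b$.

(b) The inequalities $y_l\le Y$ are linear in $x$ and hold at each $p_{K,s}$, so they hold on $\IRD(s)$. (They are the menu time inequalities of \cite{AB24}.) Thus $0\le y_l\le Y\le1/(k\lambda)$, which gives admissibility.

Let $\delta=\|s-s'\|_\infty$. Replacing $s$ by $s'$ changes $s_m/s_i$ by at most $\delta/s_i+\delta/(s_is'_i)\le2\delta/(\lambda s_i)$. This gives the claim for $U^*$. It also shows that $y_ls_m=x_ls_m/s_l$ changes by at most $2\delta y_l/\lambda\le2\delta/(k\lambda^2)$, and that $Ys_m$ changes by at most $2\delta Y/\lambda\le2\delta/(k\lambda^2)$. The claims for $B^*$ and $D^*$ follow. \qed

\subsection{Proof of Lemma \ref{lem:walk}}

Condition on $K$. This fixes $b$, $\beta$, $\nu$ and $G$. As $j$ is drawn in proportion to $\nu$, the last sum in \eqref{eq:F} has mean zero. Writing $QV(K)$ for the expected value of $V$ after one step from $K$, we get
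\[
\E_jF(\pi)-V(K)=\Big(\beta-1+\E_j\sum_{i\notin K}\xi_ia_i\Big)(V(K)-b)+h\,(QV-V)(K).
\]
The first term on the right is nonpositive, by the choice of $b$ and because $V(K)\in[0,1]$. Moreover,
\[
\E[V(K_t)\mid K]\ge V(K)+\tfrac12(QV-V)(K)-n\eta .
\]
Hence $\E[F(\pi)-V(K_t)]\le(h-\frac12)\E(QV-V)(K)+n\eta$. If the chain starts at $K_0$, then by telescoping $\E(QV-V)(K)=(Q^TV-V)(K_0)/T\le1/T$. \qed

\subsection{Proof of Lemma \ref{lem:base}}

Consider the part of the run in the epoch $(S,2S]$, and let
\[
R_S=nh^{3/2}\Gamma_S\sqrt S=nh\Gamma_S^2/\eta=nh^2\eta S .
\]
If $\eta>1/(C_0n)$, the regret in this epoch is at most $S\le C_0R_S$. So assume $\eta\le1/(C_0n)$. Until $C_0$ is fixed below, the constants $C$ do not depend on it. We drop the index $t$ where convenient, and use the bounds
\begin{equation}\label{eq:q}
\eta q_i\le1,\qquad \xi_iq_i\le\xi_ia_iq_i\le2h,\qquad |\hat V_0|\le4,\qquad|\hat G_j-\hat G_l|\le4 .
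\end{equation}
Let $\hat F_t(\pi)$ be \eqref{eq:F} with $V(K)-b$, $V(K^i)-b$ and $G_l$ replaced by $\hat V_0$, $\hat V_i$ and $\hat G_l$. Given the past, $r_t$, $K$ and $j$, it is an unbiased estimate of $F(\pi)$. Write $\hat F^x_t=\hat F_t(\pi^*(x,s_t))$. This is affine in $x$, so $\hat F^x_t=\sum_ix_i\hat F^{\e_i}_t$.

\paragraph{A deterministic bound.} Let $x\in\bigcap_t\IRD(s_t)$. We have
\begin{align*}
\hat F^x_t-\hat F_t(\pi_t)={}&\sum_{l,m\in K}\big[(B^*_{lm}-B_{lm})\hat V_0+(D^*_{lm}-D_{lm})(\hat G_j-\hat G_l)\big]\\
&+\sum_ix_i\sum_{m\in K\setminus\{j\}}(U^*_{im}-U_{im})\hat V_i+\sum_i(x_i-\xi_i)a_i\hat V_i .
\end{align*}
By \eqref{eq:slow} and Lemma~\ref{lem:identity}(b), Lemma~\ref{lem:scalar} applies to every matrix entry. Summed over $t$, the first of the three sums is at most
\[
2n^2\cdot\frac{8\Gamma_S^2}{k\lambda\,n\eta}+\frac{n\eta}{2k\lambda}\cdot32k^2S\le CR_S .
\]
The second is at most $8R_S+\eta h\sum_ix_i\sum_t\hat V_i^2$.

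For the third, put $g_i=a_i\hat V_i+\kappa q_i$. Since $\mu|a_i\hat V_i|\le1$ and $\mu\kappa q_i\le C_0\eta\le1$, we have $\mu|g_i|\le2$. The usual analysis of exponential weights, with $e^y\le1+y+2y^2$ for $y\le2$, gives
\[
\sum_t\ip{x-\xi}g\le\frac{\log n}\mu+2\mu\sum_t\sum_i\xi_ig_i^2 .
\]
Let $\Psi_t=4\mu\sum_i\xi_ia_i^2\hat V_i^2$. Then $2\mu\sum_i\xi_ig_i^2\le\Psi_t+4\kappa\ip\xi q$, and $\ip\xi q\le2hn$. So the third sum totals at most
\[
\frac{\log n}\mu+10\kappa hnS+\sum_t\big(\Psi_t-\kappa\ip xq\big).
\]
The first two terms here are at most $R_S$ and $10C_0R_S$. Now define
\[
Z_{t,i}=\big[r_t(i)-\hat F^{\e_i}_t\big]+\big[\hat F_t(\pi_t)-r_t(i_t)\big]+\eta h\hat V_i^2+\Psi_t .
\]
Combining the three bounds, we obtain
\begin{equation}\label{eq:path}
\sum_t\big(\ip{r_t}x-r_t(i_t)\big)\le(C+10C_0)R_S+\max_i\sum_t(Z_{t,i}-\kappa q_{t,i}).
\end{equation}
The right side does not depend on $x$.

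\paragraph{Concentration.} Fix $i$. The parameter $\pi^*(\e_i,s_t)$ need not be admissible, but the formulas in the proof of Lemma~\ref{lem:identity}(a) give $|\beta|\le h$, $a_i\le h$ and $\sum_{l\in K}|\nu_l|\le2h$. Thus $|\hat F_t^{\e_i}|\le Ch+h|\hat V_i|$. By \eqref{eq:q}, $|\hat F_t(\pi_t)|\le Ch$. Also $\Psi_t=0$ if $K_t=K$, and $\Psi_t\le8h\eta q_l\le8h$ if $K_t=K^l$. Hence $|Z_{t,i}|\le Ch+2h|\hat V_i|$, and in particular $\mu|Z_{t,i}|\le C$.

Let $\E'$ denote expectation given the past, $r_t$, $K$ and $j$, and let $\varphi=F(\pi_t)-\E'r_t(i_t)$. By Lemma~\ref{lem:identity}(a), the first bracket of $Z_{t,i}$ has $\E'$-mean zero. Since $\E'\hat V_i^2\le q_i$,
\[
\E'Z_{t,i}\le\varphi+\eta hq_i+8\eta hn,\qquad \E'Z_{t,i}^2\le Ch^2(1+q_i).
\]
As $e^y\le1+y+Cy^2$ on the range of $\mu Z_{t,i}$, and $\mu h^2=\eta h$, there is an absolute constant $C'$ with
\[
\log\E'e^{\mu Z_{t,i}}\le\mu\big(\varphi+C'\eta hq_i+C'\eta hn\big).
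\]
Fix $C_0=\max\{4,C'\}$, so that $\kappa q_i\ge C'\eta hq_i$. Next average over $K$ and $j$. We have $|\varphi|\le Ch$, and the mean of $\varphi$ is at most $h/T+n\eta$ by Lemma~\ref{lem:walk}. By Hoeffding's lemma, the process
\[
\exp\Big(\mu\sum_{\tau\le t}\big(Z_{\tau,i}-\kappa q_{\tau,i}-h/T-C\eta hn\big)\Big),
\]
with the sum restricted to the rounds of the run in this epoch, is a supermartingale. Apply Ville's inequality and a union bound over $i$. For every $y\ge0$, with probability at least $1-e^{-y}$, the maximum in \eqref{eq:path} is at most
\[
h+C\eta hnS+(\log n+y)/\mu\le CR_S(1+y).
\]

So in every epoch the regret is bounded by a variable $X_S\ge0$ with $\E\exp(X_S/(CR_S))\le2$. Let $X=1+\sum_SX_S$, where the $1$ accounts for round $1$. We have $\sum_SR_S\le Cnh^{3/2}\Gamma_T\sqrt T$. Convexity of the exponential now gives $\E e^{X/R}\le2$ for large enough $C_1$. \qed

\subsection{Proof of Lemma \ref{lem:pad}}

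Let $m\ge\tau/n$ be the largest count after $\tau\ge1$ rounds. When some count first reached $m$, the $n-k$ items outside the menu had counts at least $m-1$. So at most $k-1$ items have deficit $\delta_i=\tau/n-N_i$ greater than $1$. All of these are shown in the next round, and each is chosen with probability at least $\lambda/k\ge2/n$.

Thus, if $\delta_i>1$, the next round multiplies $e^{\delta_i}$ in expectation by at most
\[
e^{1/n}\big(1-\tfrac2n(1-e^{-1})\big)\le e^{-1/(4n)} .
\]
If $\delta_i\le1$, the next value of $e^{\delta_i}$ is at most $e^2$. By induction, $\E e^{\delta_i}\le e^2/(1-e^{-1/(4n)})\le Cn$. The deficits sum to zero, so $\|N-\tau u\|_2\le2n\max_i\delta_i$. Markov's inequality and a union bound finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Regret.} Call $x\in H_c$ \emph{eligible} if $x\in\IRD(s_t)$ in every round of every phase. All points of $H_c\cap\EIRD(M)$ are eligible. Consider phase $m$. Projection onto a convex cone gives $\ip{\sigma_t}x\le0$ for $x\in H_c$, and $\ip{\sigma_t}{\Pi_\cH N}=0$. Also
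\[
\mathrm{dist}(N+\e_{i_t},\cH)^2\le\|N+\e_{i_t}-\Pi_\cH N\|_2^2=\mathrm{dist}(N,\cH)^2+2W\sigma_t(i_t)+1 .
\]
Let $I_m$ indicate that the phase is completed. Summing over the phase and using $T\le R^2$,
\[
\sum_t\sigma_t(i_t)\ge\frac{W^2I_m-T}{2W}\ge10RI_m-R .
\]
Apply Lemma~\ref{lem:base} to the adaptive rewards $\tilde r_t$, and call the resulting variable $X_m$ (zero if the phase never starts). For every eligible $x$,
\begin{equation}\label{eq:phase}
\sum_{t\in\text{phase }m}\big(\ip{r_t}x-r_t(i_t)\big)\le\Lambda_m(3X_m+R-10RI_m).
\end{equation}
Padding adds at most $P\le\Lambda_mR$ per cycle. So the total regret against every eligible $x$ is at most
\[
\Xi=\sum_{m:\text{ cycle $m$ begins}}\Lambda_m(3X_m+2R-10RI_m).
\]
Let $p_m$ be the probability that cycle $m$ begins. Given that it does, $X_m$ has mean at most $R$ by Jensen's inequality. Moreover $\E I_m\ge p_{m+1}$ and $\Lambda_{m+1}=2\Lambda_m$. Therefore
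\[
\E\,\Xi\le5R\sum_m(\Lambda_mp_m-\Lambda_{m+1}p_{m+1})=5R\Lambda_0=5(R+P).
\]

\paragraph{Part (a).} The regret bound follows by taking $P=0$. An eligible point exists, and the left side of \eqref{eq:phase} is at least $-T$. If $m\ge\log_2T$, then $\Lambda_mR\ge T$, so completing phase $m$ forces $X_m\ge8R/3$. This has conditional probability at most $2e^{-8/3}<1/e$. Hence, with probability at least $1-\delta$, there are at most $C\log(T/\delta)$ phases.

The counts of each phase stay within $W+1$ of $\cH$, and $\cH$ is closed under addition. So for each $t$ there is $N'\in\cH$ with $\|tv_t-N'\|_2\le CR\log(T/\delta)$. Normalizing $N'$ gives $d_{TV}(v_t,H_c)\le\|tv_t-N'\|_1/t$, an inequality that is trivial if $N'=0$. The claim follows.

\paragraph{Part (b).} If $T<P$ the claims are trivial, so assume $T\ge P\ge n$. Let $\mathcal E$ be the event that $\|N-\tau u\|_2\le W$ at every step of every call to \texttt{UniformPad}. Since $W/(2n)\ge10\sqrt T$, Lemma~\ref{lem:pad} and a union bound over calls and steps give
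\[
\Pr[\mathcal E^c]\le CT^4e^{-10\sqrt T}\le Ce^{-\sqrt T}.
\]

Suppose $\mathcal E$ holds, and call a vector \emph{deep} if the ball of radius $W$ around it lies in $\cH$. The ball of radius $4W$ around $Pu$ lies in $\cH$. Once its padding is over, the counts of a cycle are always within $W+(W+1)\le3W$ of $Pu+\cH$, so they are deep. Sums of deep vectors are deep. For $t\ge P$, the vector $tv_t$ is thus a deep vector, plus possibly the counts of one unfinished padding call. The latter are within $W$ of $\cH$. So $tv_t\in\cH$, that is, $v_t\in H_c$.

Every round $t$ of a phase has $t-1\ge P$. On $\mathcal E$, all points of $H_c\cap\EIRD_c(M)$ are therefore eligible. Since $u$ is always eligible, $\Xi\ge-T$. It follows that
\[
\E\,\Reg(H_c\cap\EIRD_c(M))\le\E\,\Xi+2T\Pr[\mathcal E^c]\le5(R+P)+C\le CR/\varrho .
\]
This proves the theorem. \qed

\end{document}
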